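# Generalized Nesterov's accelerated algorithms: a sharp threshold for the last-iterate rate $o(1/k^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov's estimating-function schemes minimize the sum of a smooth and a nonsmooth convex function at the rate $O(1/k^2)$. Huynh and Ta added a second sequence of weights and arbitrary lower support functions of the nonsmooth part, and obtained the rate $o(1/k^2)$ for the best iterate in a window. We study the last iterate, for weights of order $k$ whose ratio stays away from $0$ and $1$. If the new iterate is formed by averaging, the rate is $o(1/k^2)$ in every normed space, for every strongly convex prox-function and all support functions. If it is formed by a proximal gradient step in $\mathbb R^n$, with a finite prox-function, the rate is $o(1/k^2)$ provided that the accumulated support functions have Lipschitz constant $O(\sqrt k)$, up to a linear term. The order $\sqrt k$ cannot be replaced by any larger one. In particular, for accelerated dual averaging with a projected gradient step we construct a single smooth convex problem in $\mathbb R^4$ on which the worst-case bound is attained infinitely often, up to a factor arbitrarily close to one. The construction also covers Nesterov's scheme of 2005.

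**Key words:** convex optimization, Nesterov accelerated gradient method, dual averaging, accelerated mirror descent, last iterate, support function

**Mathematics Subject Classification:** 90C25, 65K05, 49M37, 90C60

## 1 Introduction

Let $X$ be a real normed space. We study the composite problem

$$\min\{F(x):=f(x)+\Phi(x):\ x\in X\},\tag{1}$$

where $\Phi:X\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $f$ is convex, differentiable on $\operatorname{dom}\Phi$, and satisfies

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2,\qquad x,y\in\operatorname{dom}\Phi.\tag{2}$$

For a minimizer $x^*$ and iterates $x_k$ we write $\theta_k=F(x_k)-F(x^*)$.

Nesterov's method [10] and its composite form [4] give $\theta_k=O(1/k^2)$. In Hilbert spaces, Attouch and Peypouquet [2] showed that the more damped variant of Chambolle and Dossal [6] satisfies $\theta_k=o(1/k^2)$ on each fixed problem (see [9] for continuous time). This cannot be improved to an explicit faster rate [15, 18].

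A second family of accelerated methods is built on estimating functions [3, 8, 11, 12, 16]. These methods admit a general prox-function and can keep all gradient evaluations in $\operatorname{dom}\Phi$. Huynh and Ta [7] generalized Nesterov's construction in two ways. They introduced weights $\beta_k$ that provide additional damping, and they allowed $\Phi$ to be stored in the estimating function through arbitrary lower support functions. For their main algorithm they proved that $k^2\min_{[k/2]\le i\le k}\theta_i\to0$. They deduced $\theta_k=o(1/k^2)$ under the additional hypothesis that $\{\theta_k\}$ decreases, which accelerated methods do not guarantee. They removed this hypothesis only for a Euclidean forward-backward scheme.

In this paper we decide whether the last iterate has the rate $o(1/k^2)$. The answer depends on the gradient step and on how much of $\Phi$ is stored. The weights are subject to conditions (3) and (4) below.

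- If the gradient step is replaced by averaging, the rate holds in every normed space, for every prox-function and all support functions (Theorem 1). This covers the entropy on the simplex and on the spectraplex. To our knowledge, the last-iterate rate was not known for such prox-functions.
- With the gradient step, in $\mathbb R^n$ and with a finite prox-function, the rate holds if the stored part of $\Phi$ has Lipschitz constant $O(\sqrt k)$ up to a linear term (Theorem 2).
- For every order larger than $\sqrt k$, and in particular when $\Phi$ itself is stored, the rate fails in $\mathbb R^4$ with the Euclidean prox-function (Theorem 3). The worst-case estimate is then sharp on one fixed problem, up to a factor arbitrarily close to one. Condition (4) is not needed for this result.

Thus the monotonicity hypothesis in [7, Corollary 1] cannot be dropped. The obstruction is the proximal gradient step, although this step only decreases the local model of $F$.

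The quantity used for Theorems 1 and 2 is an analogue of the mechanical energy in [2], with a Bregman-type kinetic term as in [17]. The counterexample exploits the fact that, on a nonpolyhedral set, a Bregman distance need not vanish along a convergent sequence (see Pauwels [13]). Multiscale constructions of smooth convex counterexamples appear in [5], and a separation between dual averaging and mirror descent with respect to stationarity appears in [1]. For the Nesterov flow with critical damping, Ryu [14] gave a fixed function with error at least of order $1/(t^2\log t)$. Theorem 3 has no logarithmic loss and allows additional damping.

Let us fix some notation. A function $h$ is *1-strongly convex* if

$$h(tx+(1-t)y)\le th(x)+(1-t)h(y)-\tfrac12t(1-t)\|x-y\|^2,\qquad x,y\in X,\ t\in[0,1].$$

The space $\mathbb R^n$ always carries the Euclidean norm, and linear forms on it are identified with vectors. We write $\mathbb B$ for its closed unit ball, $P_Q$ for the projection onto a closed convex set $Q$, and $\iota_Q$ for the indicator function of $Q$.

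## 2 Generalized Nesterov's algorithm and last-iterate rates

### 2.1 Algorithm

We recall the following notion from [7].

**Definition 1** A convex function $\Psi$ is a *lower support function* to $\Phi$ at $z$ if $\Psi\le\Phi$ and $\Psi(z)=\Phi(z)$.

Besides (2), we assume:

(A1) Problem (1) has a minimizer $x^*$.

(A2) The prox-function $h:X\to\mathbb R\cup\{+\infty\}$ is 1-strongly convex and finite on $\operatorname{dom}\Phi$. It attains its minimum value $0$ at a point $y_0\in\operatorname{dom}\Phi$.

We also assume that the subproblems below have solutions, as they do for lower semicontinuous data in a Banach space.

Fix $0<\kappa\le1/L$ and weights $\alpha_k>0$, $\beta_k\ge0$. With $A_{-1}=B_{-1}=0$, set

$$A_k=\sum_{i=0}^k\alpha_i,\qquad B_k=\sum_{i=0}^k\beta_i,\qquad W_k=A_k-B_{k-1},\qquad \tau_k=\frac{\alpha_k}{W_k}.$$

Throughout the paper there are constants $c_0>0$ and $c_2<1$ such that

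$$\alpha_k^2\le\kappa W_k,\qquad \alpha_k\ge c_0(k+1),\qquad \beta_k\le c_2\alpha_k,\qquad k\ge0.\tag{3}$$

The positive results also require that, for some $c_1>0$,

$$\beta_k\ge c_1\alpha_k,\qquad k\ge0.\tag{4}$$

For example, $\alpha_k=\kappa(k+1)/4$ and $\beta_k=\alpha_k/2$ satisfy both conditions. By (3), $(1-c_2)A_k\le W_k\le A_k$ and $\sqrt{A_k}-\sqrt{A_{k-1}}\le\sqrt\kappa$. Hence

$$\alpha_k\asymp k+1,\qquad W_k\asymp A_k\asymp(k+1)^2,\qquad \tau_k\asymp\frac1{k+1},\qquad 0\le1-\tau_k\le\frac{A_{k-1}}{A_k}.\tag{5}$$

---

**Algorithm 1: Generalized Nesterov's accelerated scheme**

`Initialization:` $x_{-1}=z_{-1}=y_0$ and $G_{-1}=h$.

`Repeat:` For $k=0,1,\dots$

1. Set $y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$ and
$$l_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle,\qquad \psi_k=l_k+\Phi .$$
2. Find $z_k=\operatorname{argmin}\,(G_{k-1}+\alpha_k\psi_k)$.
3. Choose a lower support function $\Psi_k$ to $\Phi$ at $z_k$ such that $z_k$ also minimizes
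$$G_k=G_{k-1}+\alpha_k(l_k+\Psi_k).$$
4. Set $w_k=(1-\tau_k)x_{k-1}+\tau_kz_k$, and use one of the following rules, the same for all $k$.
   - *Averaging step:* $x_k=w_k$.
   - *Gradient step* (for $X=\mathbb R^n$): $x_k=\operatorname{prox}_{\kappa\Phi}(y_k-\kappa\nabla f(y_k))$.

---

*Remark 1.*

(i) With the gradient step, this is Algorithm 1 of [7] in the merely convex case, after a normalization of $h$. The first inequality in (3) is condition (16) there.

(ii) The choice $\Psi_k=\Phi$ is always allowed and gives accelerated dual averaging. With $\Phi=\iota_Q$, $\alpha_k=\kappa(k+1)/2$, $\beta_k=0$ and the gradient step, it is Nesterov's scheme [11].

(iii) With the averaging step and $\beta_k=0$, one obtains methods of the type studied in [3, 16].

**Definition 2** For $X=\mathbb R^n$, the *memory* $m_k\in[0,+\infty]$ is the infimum, over $v\in\mathbb R^n$, of the Lipschitz constant of $\sum_{i=0}^k\alpha_i\Psi_i-\langle v,\cdot\rangle$.

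Affine support functions have memory zero. Storing the indicator function of a compact set gives infinite memory.

### 2.2 Convergence

Put $K_k=G_k-\min G_k$. Since $G_k$ is 1-strongly convex,

$$K_k(x)\ge\tfrac12\|x-z_k\|^2,\qquad K_k(z_k)=0.\tag{6}$$

Set $e_k=0$ for the averaging step, and for the gradient step set

$$e_k=\frac12\Big(\frac1\kappa-L\Big)\|x_k-y_k\|^2+\frac1{2\kappa}\|x_k-w_k\|^2.$$

The next lemma is a one-step form of [7, Theorem 1]. We will apply it with a comparison point that changes at every iteration.

**Lemma 1** *Under (3), for all $k\ge0$ and $s\in\operatorname{dom}\Phi$,*

$$W_k\big(F(x_k)+e_k\big)+K_k(s)\le(W_k-\alpha_k)F(x_{k-1})+\alpha_k\psi_k(s)+K_{k-1}(s).\tag{7}$$

*Consequently,*

$$W_k\theta_k+K_k(x^*)+\sum_{i=0}^{k-1}\beta_i\theta_i+\sum_{i=0}^k\Big(W_ie_i+\alpha_i\big(F(x^*)-\psi_i(x^*)\big)\Big)\le h(x^*),\tag{8}$$

*and every term on the left is nonnegative.*

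*Proof.* For both rules, (2) gives

$$F(x_k)+e_k\le\psi_k(w_k)+\frac1{2\kappa}\|w_k-y_k\|^2 .$$

For the gradient step we use here that $x_k$ minimizes the $\kappa^{-1}$-strongly convex function $\psi_k+\|\cdot-y_k\|^2/(2\kappa)$.

Since $w_k-y_k=\tau_k(z_k-z_{k-1})$, relations (3) and (6) yield

$$\frac{W_k}{2\kappa}\|w_k-y_k\|^2\le K_{k-1}(z_k).$$

The function $\psi_k$ is convex and $\psi_k\le F$. Therefore

$$W_k\big(F(x_k)+e_k\big)\le(W_k-\alpha_k)F(x_{k-1})+\alpha_k\psi_k(z_k)+K_{k-1}(z_k).$$

The last two terms add up to $\min G_k-\min G_{k-1}$. Adding $G_k(s)\le G_{k-1}(s)+\alpha_k\psi_k(s)$ gives (7). To obtain (8), take $s=x^*$ and sum, using $W_0=\alpha_0$ and $W_k-\alpha_k=W_{k-1}-\beta_{k-1}$ for $k\ge1$. □

Define the energy $H_k$ and the defect $d_k$ by

$$H_k=W_k\theta_k+K_k(x_k),\qquad d_k=\max\{0,\ K_k(x_k)-K_k(w_k)\}.$$

**Lemma 2** *Suppose that (3) and (4) hold and that $\sum_{i=0}^kA_id_i=o(A_k)$. Then $H_k\to0$ and $\|z_k-x_{k-1}\|\to0$.*

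*Proof.* Take $s=x_{k-1}$ in (7). As $W_k-W_{k-1}\le\alpha_k$, we get for $k\ge1$

$$W_k\theta_k+K_k(x_{k-1})\le W_k\theta_{k-1}+K_{k-1}(x_{k-1})\le H_{k-1}+\alpha_k\theta_{k-1}.\tag{9}$$

By convexity and (6), $K_k(w_k)\le(1-\tau_k)K_k(x_{k-1})$. Hence

$$\begin{aligned}H_k&\le(1-\tau_k)\big(W_k\theta_k+K_k(x_{k-1})\big)+\alpha_k\theta_k+d_k\\&\le\frac{A_{k-1}}{A_k}H_{k-1}+\alpha_k(\theta_{k-1}+\theta_k)+d_k .\end{aligned}$$

Multiplying by $A_k$ and summing, we obtain

$$A_kH_k\le A_0H_0+\sum_{i=1}^kA_i\,\alpha_i(\theta_{i-1}+\theta_i)+\sum_{i=1}^kA_id_i .$$

By (4), (5) and (8), the series $\sum\alpha_i(\theta_{i-1}+\theta_i)$ converges. Kronecker's lemma shows that the first sum is $o(A_k)$. Thus $H_k\to0$, and the second assertion follows from (6) and (9). □

**Theorem 1** *Let $X$ be a normed space, and suppose that (3) and (4) hold. For Algorithm 1 with the averaging step and arbitrary support functions,*

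$$\lim_{k\to\infty}k^2\big(F(x_k)-F(x^*)\big)=0,\qquad \lim_{k\to\infty}k\|x_k-x_{k-1}\|=0.\tag{10}$$

*Proof.* Here $d_k=0$ and $x_k-x_{k-1}=\tau_k(z_k-x_{k-1})$. Apply Lemma 2 and (5). □

**Theorem 2** *Let $X=\mathbb R^n$, let $h$ be finite everywhere, and suppose that (3) and (4) hold. If Algorithm 1 is run with the gradient step and $m_k=O(\sqrt k)$, then (10) holds.*

*Proof.* By (8),

$$\sum_{k\ge0}A_k\|x_k-w_k\|^2<\infty .$$

In particular, $\sum\|x_k-w_k\|<\infty$ and $k\|x_k-w_k\|\to0$. The sequence $\{z_k\}$ is bounded by (6) and (8). Moreover,

$$\|x_k-x^*\|\le\max\{\|x_{k-1}-x^*\|,\|z_k-x^*\|\}+\|x_k-w_k\|.$$

So all the points $x_k,w_k,z_k$ lie in one open ball, on which $h$ is $L_h$-Lipschitz for some $L_h$.

Any two subgradients of $G_k$ at points of this ball differ by at most $2L_h+2m_k$. Since $0\in\partial G_k(z_k)$, it follows that

$$d_k\le2(L_h+m_k)\|x_k-w_k\|.$$

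By the Cauchy–Schwarz inequality and Kronecker's lemma, for some constant $C$,

$$\sum_{i=0}^kA_id_i\le C\Big(\sum_{i=0}^k(i+1)\Big)^{1/2}\Big(\sum_{i=0}^kA_i\cdot A_i\|x_i-w_i\|^2\Big)^{1/2}=O(k)\,o\big(\sqrt{A_k}\big)=o(A_k).$$

Lemma 2 applies. Finally, $x_k-x_{k-1}=(x_k-w_k)+\tau_k(z_k-x_{k-1})=o(1/k)$. □

**Corollary 1** *Let $X=\mathbb R^n$, let $h$ be finite, and suppose that (3) and (4) hold. In the merely convex case (their parameter $\mu=0$), the rates (10) hold for Algorithm 1 of [7] with affine support functions. If $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, they also hold for Algorithm 2 of [7].*

*Proof.* The first algorithm has $m_k=0$. In our indexing, the second uses the gradient step and $G_k=G_{k-1}+\alpha_k\psi_k$, where $\psi_k$ is now the affine function

$$\psi_k(x)=F(x_k)+\frac1{2\kappa}\big(\|x-x_k\|^2-\|x-y_k\|^2\big).$$

The usual proximal gradient inequality [4, Lemma 2.3] states that $\psi_k\le F$. Hence the proof of Lemma 1 applies with $e_k=\|x_k-w_k\|^2/(2\kappa)$, and the proof of Theorem 2 applies with $m_k=0$. □

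## 3 Failure of the rate beyond the threshold

By (8), Algorithm 1 always satisfies $W_k\theta_k\le h(x^*)$. We now show that this bound can be nearly attained infinitely often as soon as the memory is allowed to exceed the order $\sqrt k$.

**Theorem 3** *Let $\kappa$, $\{\alpha_k\}$ and $\{\beta_k\}$ satisfy (3), and let $0<L\le1/\kappa$ and $0<\eta_*<1$. Let $\{M_k\}$ be positive numbers with $M_k/\sqrt k\to\infty$. Then there exist a compact convex set $Q\subset\mathbb R^4$, a unit vector $y_0\in Q$, and a convex function $f\in C^2(\mathbb R^4)$ with $L$-Lipschitz gradient and a minimizer $x^*=0\in Q$, such that the following holds for $\Phi=\iota_Q$ and $h=\frac12\|\cdot-y_0\|^2$.*

*(i) Algorithm 1 with the gradient step and $\Psi_k=\Phi$ satisfies*

$$\limsup_{k\to\infty}W_k\big(F(x_k)-F(x^*)\big)\ge(1-\eta_*)\,h(x^*).\tag{11}$$

*In particular, $F(x_k)-F(x^*)$ is not $o(1/k^2)$.*

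*(ii) The same iterates are generated by the support functions $\Psi_k=\|\nabla f(y_k)\|\operatorname{dist}(\cdot,Q)$, and their memory satisfies $m_k\le M_k$ for all $k$.*

For Nesterov's scheme [11] with $\kappa=1/L$, inequality (11) reads

$$\limsup_{k\to\infty} k^2\theta_k\ge(1-\eta_*)\,2L\|y_0-x^*\|^2 .$$

We may assume $L\le1/(2\kappa)$. Fix a unit vector $y_0$, so that $h(0)=1/2$. Call $(Q,f)$ *admissible* if $Q$ is a compact convex set containing $0$ and $y_0$, and $f\in C^2(\mathbb R^4)$ is convex with $f\ge f(0)=0$ and $\|\nabla^2f\|\le L$. Its *run* is the iteration in (i). With $u_{-1}=y_0$, it reads

$$\begin{aligned}y_k&=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},& x_k&=P_Q\big(y_k-\kappa\nabla f(y_k)\big),\\ u_k&=u_{k-1}-\alpha_k\nabla f(y_k),& z_k&=P_Q(u_k).\end{aligned}\tag{12}$$

Any finite number of iterates depends continuously on $Q$ in the Hausdorff distance and on $\nabla f$ in the uniform norm. Estimate (8) with $x^*=0$ gives

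$$\begin{gathered}W_kf(x_k)\le\tfrac12,\qquad \max_{x\in Q}\big(\langle u_k,x\rangle-\tfrac12\|x\|^2\big)\le\tfrac12,\\ \sum_{k\ge0}\alpha_k\big(\langle\nabla f(y_k),y_k\rangle-f(y_k)\big)\le\tfrac12 .\end{gathered}\tag{13}$$

It also gives $\sum W_k\|x_k-y_k\|^2\le2\kappa$. By the Cauchy–Schwarz inequality,

$$\sum_{k>j}\|x_k-y_k\|\le\frac C{\sqrt{j+1}},\qquad \sum_{k\le j}\alpha_k\|x_k-y_k\|\le C\sqrt{j+1},\qquad j\ge0,\tag{14}$$

where $C$ does not depend on $(Q,f)$.

**Definition 3** An admissible pair $(P,g)$ is *resting*, with data $(a,u)$, if $P$ is a polytope, $\sup\|\nabla^2g\|<L$, and the following conditions hold.

(R1) The point $a\ne0$ is a vertex of $P$, the segment $[0,a]$ is a face of $P$, and $g$ vanishes on a neighborhood of $[0,a]$.

(R2) In the run, $u_k=u$ for all large $k$, and $\langle u-a,v-a\rangle<0$ for every vertex $v\neq a$.

The *initial pair* $([0,y_0],0)$, with $a=u=y_0$, is also called resting.

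In the run of a resting pair, $z_k=a$ for large $k$, and $x_k\to a$. We put

$$E=\langle u,a\rangle-\tfrac12\|a\|^2\le\tfrac12,\qquad \Gamma=\langle u-a,a\rangle=E-\tfrac12\|a\|^2\in[0,\tfrac12).$$

The number $E$ is the final value of $K_k(0)$. The following lemma converts a part of it into objective value for a short time, and then recovers almost all of that part.

**Lemma 3** *Let $(P,g)$ be resting with data $(a,u)$, and let $\delta,\eta\in(0,1)$. There is a resting pair $(P^+,g+\chi)$, with data $(a^+,u^+)$ and corresponding number $E^+$, such that:*

*(a) $P\subset P^+\subset P+\eta\mathbb B$, and $\chi$ is convex with $\chi\ge\chi(0)=0$, $\|\nabla\chi\|\le\eta$ and $\|\nabla^2\chi\|\le\eta$;*

*(b) $\|a^+-(1-\delta)a\|\le\eta$ and $E^+\ge E-\frac12\delta^2\|a\|^2-\eta$;*

*(c) in the run of the new pair, $W_k\,(g+\chi)(x_k)\ge\delta\Gamma-\eta$ for some $k\ge1/\eta$;*

*(d) for every sequence $\{v_i\}$ with $\sum_i\alpha_i(\langle\nabla\chi(v_i),v_i\rangle-\chi(v_i))\le1$, one has $\sum_{i\le k}\alpha_i\|\nabla\chi(v_i)\|\le\eta M_k$ for all $k$.*

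The idea is to attach a thin simplex with two new vertices $b$ and $a^+$, and to add three penalty terms, which we call walls. The first two walls move $z_k$ from $a$ to $b$. As $x_k$ follows, the gradient step deflects it across the simplex, so the third wall has almost no effect until $x_k$ is trapped at the edge $[b,a^+]$. There $x_k$ climbs the third wall, $z_k$ switches to $a^+$, and $x_k$ descends again.

*Proof.* We choose small positive numbers $\varepsilon,\gamma,\mu,\omega$ in this order, with $\omega\le\mu\le\varepsilon$, and then a large number $T$. We use three conventions.

- The symbol $o(1)$ refers to $T\to\infty$ and is uniform in the indicated range of $k$.
- The constant $C'$ may depend on everything except $T$ and $k$.
- The bounds $O(\varepsilon^j)$ and $o_\varepsilon(1)$ refer to $\varepsilon\to0$. They are uniform in $\gamma,\mu,\omega$ once $T$ is large enough.

Define

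$$\varrho=\inf_{k+1\ge\sqrt T}\frac{M_k}{\sqrt{k+1}},\qquad \frac1\sigma=\min\big\{T^{3/4},\sqrt{T\varrho}\big\}.$$

Since $\varrho\to\infty$ as $T\to\infty$, we have

$$\sigma\sqrt T\to0,\qquad \sigma T\to\infty.\tag{15}$$

*Step 1. Construction.* Call the vertices of $P$ other than $0$ and $a$ *old*. By (R1), there is a unit vector $\nu\perp a$ with $\langle\nu,v\rangle>0$ for all old $v$. Choose orthonormal vectors $\mathbf e_1,\mathbf e_2$ orthogonal to $a$ and $\nu$. Set

$$b=(1-\delta)a+\varepsilon\mathbf e_1,\qquad a^+=\mu a+(1-\mu)b+\sigma\mathbf e_2,$$

$$\Delta=\operatorname{conv}\{0,a,b,a^+\},\qquad P^+=\operatorname{conv}(P\cup\Delta).$$

The simplex $\Delta=P^+\cap\nu^\perp$ is a face of $P^+$. Both $b$ and $a^+$ equal $(1-\delta)a+O(\varepsilon)$.

Define linear forms $p,q,r$ by

$$x=p(x)a+q(x)b+r(x)a^++\langle\nu,x\rangle\nu .$$

The forms $\bar p=p+\mu r$ and $\bar q=q+(1-\mu)r$ give the coordinates, in the basis $(a,b)$, of the orthogonal projection onto $\operatorname{span}\{a,b\}$. So they do not depend on $\mu$ or $T$. Also $r=\mathbf e_2/\sigma$, and hence $p,q,r$ have norm at most $2/\sigma$ for large $T$.

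Choose $R$ with $R\langle\nu,v\rangle\ge24\|v\|+2$ for all old $v$, and put

$$\ell_1=\varepsilon p-q+\frac R\sigma\nu,\qquad \ell_2=p+\frac R\sigma\nu,\qquad \ell_3=q-2p-\varepsilon r+\frac R\sigma\nu,$$

$$\xi=\bar p+\bar q-\frac{1+\varepsilon}\mu\,\bar p .$$

The form $\xi$ does not depend on $T$. The values of these forms at the nonzero vertices of $\Delta$ are:

| | $a$ | $b$ | $a^+$ |
|---|---|---|---|
| $\ell_1$ | $\varepsilon$ | $-1$ | $0$ |
| $\ell_2$ | $1$ | $0$ | $0$ |
| $\ell_3$ | $-2$ | $1$ | $-\varepsilon$ |
| $\xi$ | $1-(1+\varepsilon)/\mu$ | $1$ | $-\varepsilon$ |

At an old vertex $v$, each $\sigma\ell_i(v)$ lies between $\frac23R\langle\nu,v\rangle$ and $\frac43R\langle\nu,v\rangle$. In particular, $\ell_i(v)\ge1/\sigma$. Checking the vertices, we find that for large $T$,

$$\ell_1\ge\varepsilon\bar p-\bar q,\qquad \ell_2\ge\bar p-\mu,\qquad \ell_3\ge\xi,\qquad \ell_1\le2\ell_2\qquad\text{on }P^+.\tag{16}$$

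Moreover, $\ell_3=\xi$ on $\Delta\cap\{p=0\}$.

Fix a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,1]$ and $\varphi'=1$ on $[2,\infty)$. Let $\varphi_s(t)=s\varphi(t/s)$. Then $0\le\varphi_s'\le1$ and

$$t-2s\le\varphi_s(t)\le(t-s)\varphi_s'(t).$$

Define

$$\chi=\frac1{T^2}\Big(\varphi_{\varepsilon/4}\circ\ell_1+\varepsilon\,\varphi_\omega\circ\ell_2+\varphi_\omega\circ\ell_3\Big).\tag{17}$$

We have $\|\nabla\chi\|\le C'/(\sigma T^2)$ and $\|\nabla^2\chi\|\le C'/(\sigma T)^2$. By (15), property (a) holds and $\sup\|\nabla^2(g+\chi)\|<L$.

Write $\nabla\chi(x)=\sum_{i=1}^3\pi_i(x)\ell_i$, where $0\le\pi_i\le T^{-2}$ and $\pi_2\le\varepsilon T^{-2}$. We say that wall $i$ is *saturated* when $\pi_i$ takes its largest value. Since

$$\langle\nabla\chi(x),x\rangle-\chi(x)\ge\min\{\omega,\varepsilon/4\}\sum_i\pi_i(x),$$

the sum to be estimated in (d) is at most

$$\frac{C'}\sigma\min\Big\{1,\frac{(k+1)^2}{T^2}\Big\}.$$

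For $k+1\ge\sqrt T$, the minimum is at most $\sqrt{(k+1)/T}$, so the sum is at most $C'\varrho^{-1/2}M_k$. For the other $k$, the sum is at most $C'T^{-1/4}$. As $\inf M_k>0$, property (d) holds for large $T$.

*Step 2. Reduction to $\Delta$.* From now on, iterates refer to the run of $(P^+,g+\chi)$ unless stated otherwise. For the initial pair, put $N=-1$.

For any other pair, let $r_0>0$ be such that $g$ vanishes on the open $r_0$-neighborhood of $[0,a]$. Fix $N$, before $\varepsilon$, so that $C/\sqrt{N+1}<r_0/2$ in (14), and so that the run of $(P,g)$ has $u_N=u$ and $\|x_N-a\|<r_0/4$. By continuity, the new run has $u_N=u+o_\varepsilon(1)$, and $\Delta\cup\{x_N\}$ lies within $r_0/2$ of $[0,a]$.

In both cases write $u'=u_N$. Then $P_\Delta(u')=a$. This is trivial for the initial pair, and otherwise it follows from $\Gamma>0$.

Put $\pi_{i,k}=\pi_i(y_k)$ and $\lambda_{i,k}=\sum_{N<j\le k}\alpha_j\pi_{i,j}$. We claim that for all $k\ge N$,

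$$u_k=u'-\sum_{i=1}^3\lambda_{i,k}\ell_i,\qquad z_k\in\Delta,\qquad \|z_k-a\|^2\le3\sum_{i=1}^3\lambda_{i,k},\tag{18}$$

and that $\langle u_k-z_k,v-z_k\rangle<0$ for all old $v$.

The claim holds for $k=N$ by (R2). Suppose that it holds for all indices from $N$ to $k-1$. Then $y_k$ lies within $\sum_{j>N}\|x_j-y_j\|$ of $\operatorname{conv}(\Delta\cup\{x_N\})$. Hence $\nabla g(y_k)=0$, which gives the formula for $u_k$.

Let $z=P_\Delta(u_k)$ and $\Lambda=\sum_i\lambda_{i,k}$. Each $\ell_i$ has oscillation at most $3$ on $\Delta$. By firm nonexpansiveness,

$$\|z-a\|^2\le\langle u_k-u',z-a\rangle\le3\Lambda .$$

For an old vertex $v$,

$$\langle u_k-z,v-z\rangle\le\langle u'-z,v-z\rangle-\Lambda(1/\sigma-1).$$

By (R2), the first term on the right is negative when $\Lambda\le\Lambda_0$, for some $\Lambda_0>0$ depending only on $(P,u)$. When $\Lambda>\Lambda_0$, the whole right side is negative for large $T$. Thus $z=P_{P^+}(u_k)$, and the claim follows.

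For $k>N$ we now have $\|x_k-y_k\|\le\kappa\|\nabla\chi(y_k)\|\le C'/(\sigma T^2)$. We use this bound for $k\le T$ and (14) for $k>T$. With (15), this gives

$$\sum_{k>N}\|x_k-y_k\|=o(1),\qquad \ell_i(x_k)-\ell_i(y_k)=o(1)\quad(k>N).\tag{19}$$

Put $\Pi_{j,k}=\prod_{j<i\le k}(1-\tau_i)$, so that $\Pi_{j,k}\le A_j/A_k$. For $N\le j<k$, both $x_k$ and $y_k$ lie within $\sum_{i>j}\|x_i-y_i\|=o(1)$ of a point

$$\Pi_{j,k}\,x_j+(1-\Pi_{j,k})\,\bar z,\qquad \bar z\in\operatorname{conv}\{z_j,\dots,z_{k-1}\}.\tag{20}$$

Finally, for $v\in\{b,a^+\}$,

$$\langle u',v\rangle-\tfrac12\|v\|^2=E-\delta\Gamma-\tfrac12\delta^2\|a\|^2+o_\varepsilon(1)>0.\tag{21}$$

Indeed, the main term equals $(1-\delta)\Gamma+\frac12(1-\delta^2)\|a\|^2$. Testing the second inequality of (13) at $a^+$ and at $b$, we obtain

$$\lambda_{3,k}\le1/\varepsilon,\qquad \lambda_{1,k}\le\tfrac12+\lambda_{3,k}.\tag{22}$$

*Step 3. The first wall.* For fixed $t>0$, let $k(t)$ be the first index with $A_k\ge tT^2$. By (5), $k(t)\asymp T$ and $A_{k(t)}=(t+o(1))T^2$. The indices $k\le\sqrt T$ contribute only $o(1)$ to each $\lambda_{i,k}$.

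Choose $\gamma\in(0,1)$ so small that $\|x-a\|\le4\sqrt\gamma$ implies

$$\bar p(x)\ge1/2,\qquad \varepsilon\bar p(x)-\bar q(x)\ge\varepsilon/2 .$$

For $N\le k\le k(\gamma)$, (18) gives $\|z_k-a\|^2\le9\gamma+o(1)$. By (20), $x_k$ and $y_k$ lie within $4\sqrt\gamma$ of $a$ for $\sqrt T\le k\le k(\gamma)$. By (16), the first wall is saturated on this range. Hence $\lambda_{1,k(\gamma)}\ge\gamma/2$.

We also have $\lambda_{1,k(1)}\ge\delta\Gamma-\eta/2$. Suppose not, and let $N\le k\le k(1)$. Then $\lambda_{2,k}\le2\varepsilon$, and the table gives, for each $v\in\{0,b,a^+\}$,

$$\langle u_k-a,v-a\rangle\le-\delta\Gamma+\lambda_{1,k}+o_\varepsilon(1)<0 .$$

Hence $z_k=a$ on this range. By (20) and (16), the first wall is saturated for $\sqrt T\le k\le k(1)$. Therefore $\lambda_{1,k(1)}=1+o(1)>\delta\Gamma$, a contradiction.

*Step 4. The second wall.* Let $k_2=k(\varepsilon^{-5})$. By (5), $\Pi_{k(\gamma),k_2}\ge\Pi_0$ for large $T$, where $\Pi_0>0$ depends only on $\varepsilon$ and $\gamma$. Take $\mu\le\Pi_0/8$. Since $\bar p\ge0$ on $\Delta$, Step 3 and (20) give

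$$\bar p(x_k)\ge3\mu,\qquad \bar p(y_k)\ge3\mu\qquad(\sqrt T\le k\le k_2).$$

On this range $\xi(x_k)<0$, because $\bar p+\bar q\le1$ on $\Delta$. By (16), the second wall is saturated there. Thus

$$\lambda_{2,k}\ge\varepsilon^{-4}-o(1)\qquad(k\ge k_2).$$

Next, $\pi_{1,k}=0$ for all $k\ge k_2$. Otherwise $\ell_1(y_k)>\varepsilon/4$, and (16) and (19) give $\ell_2(x_k)\ge\varepsilon/8-o(1)$. For small $\omega$ it follows that

$$W_k\chi(x_k)\ge(1-c_2)\,\varepsilon^{-5}\cdot\frac{\varepsilon^2}{10}>\frac12,$$

which contradicts (13). So $\lambda_{1,k}$ has a constant value $\lambda$ for $k\ge k_2$, and

$$\lambda\ge\max\{\gamma/2,\ \delta\Gamma-\eta/2\}.\tag{23}$$

We now show that $z_k\in[b,a^+]$ for all $k\ge k_2$. Let $z$ be the projection of $u_k$ onto this segment, and let $J=u_k-u'$. From $\langle u_k-z,a^+-z\rangle\le0$ we get

$$\langle J,z\rangle\ge\langle J,a^+\rangle-O(\varepsilon)=\varepsilon\lambda_{3,k}-O(\varepsilon)\ge-O(\varepsilon).$$

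Together with (22), this yields

$$\begin{aligned}\langle u_k-z,0-z\rangle&\le-(1-\delta)(\Gamma+\delta\|a\|^2)+o_\varepsilon(1)<0,\\ \langle u_k-z,a-z\rangle&\le O(1)-\lambda_{2,k}+2\lambda_{3,k}<0 .\end{aligned}\tag{24}$$

Hence $z=P_\Delta(u_k)=z_k$.

On the segment we have

$$\langle u_k-z,b-a^+\rangle=\langle u'-z,b-a^+\rangle+\lambda-(1+\varepsilon)\lambda_{3,k}.$$

Since $\|b-a^+\|\le\mu\|a-b\|+\sigma$, we can take $\mu$ so small that the first term on the right has absolute value at most $\varepsilon\gamma/4\le\varepsilon\lambda/2$. Therefore, for $k\ge k_2$,

$$\begin{aligned}&z_k=b&&\text{if }\lambda_{3,k}\le(1-2\varepsilon)\lambda+o(1),\\ &z_k=a^+\ \text{ and }\ \langle u_k-a^+,b-a^+\rangle<0&&\text{if }\lambda_{3,k}\ge\lambda .\end{aligned}\tag{25}$$

*Step 5. The gradient step delays the third wall.* We claim that

$$\pi_{3,k}\le C'\sigma\|x_k-y_k\|\qquad\text{whenever }k>N\text{ and }\xi(x_k)<0.\tag{26}$$

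If $D$ is a feasible direction of $P^+$ at $x_k$, the projection inequality for $x_k$ gives

$$-\kappa\sum_{i=1}^3\pi_{i,k}\ell_i(D)\le\|D\|\,\|x_k-y_k\|.\tag{27}$$

Suppose first that $x_k\notin\Delta$. Then a convex representation of $x_k$ puts positive weight on an old vertex $v$, so $D=-v$ is feasible. Since $\ell_i(v)\ge1/\sigma$ for all $i$, (27) gives (26).

Now suppose that $x_k\in\Delta$ and $\pi_{3,k}>0$. By (19), $\ell_3(x_k)>0$, so $q(x_k)>2p(x_k)\ge0$. We also have $p(x_k)>0$, since otherwise $\ell_3(x_k)=\xi(x_k)<0$. It follows that $\ell_1(x_k)<0$, and hence $\pi_{1,k}=0$ by (19). The direction

$$D=a^+-\mu a-(1-\mu)b=\sigma\mathbf e_2$$

is feasible at $x_k$. It satisfies $\ell_2(D)=-\mu$ and $\ell_3(D)=-(1+\varepsilon-3\mu)\le-1/2$. Again (27) gives (26).

Let $t_*=4\varepsilon^{-5}/\mu$. Let $k_3$ be the first index $k\ge k_2$ with $\xi(x_k)\ge0$, or $+\infty$ if there is none. For $k<k_3$ with $k\le k(t_*)$, relations (26), (14) and (15) give

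$$\lambda_{3,k}\le o(1)+C'\sigma\sqrt T=o(1).\tag{28}$$

By (25), $z_k=b$ for those of these indices that are at least $k_2$. If $k_3>k(t_*)$, then (20) would give

$$\xi(x_{k(t_*)})\ge1-\frac{\varepsilon^{-5}}{t_*}\cdot\frac2\mu-o(1)=\frac12-o(1),$$

which is impossible. Hence $k_2<k_3\le k(t_*)$.

At these indices, a single step changes $x_k$ and $\lambda_{3,k}$ by $o(1)$. Using (22) as well, we conclude that

$$\xi(x_{k_3})=o(1),\qquad \lambda_{3,k_3}=o(1),\qquad \lambda\le1 .$$

*Step 6. The rebound.* Put

$$S=\frac{W_{k_3}}{T^2},\qquad s_k=\frac{A_k-A_{k_3}}{T^2}.$$

Then $(1-c_2)\varepsilon^{-5}\le S\le t_*+1$. Consider the indices $k\ge k_3$ with $s_k\le2/\varepsilon$. On this range the increments of $s_k$ are $o(1)$, and $|W_k-W_{k_3}|\le(s_k+o(1))T^2$. Therefore

$$W_k=ST^2\big(1+O(\varepsilon^4)\big),\qquad \tau_k=\frac{s_k-s_{k-1}}S\big(1+O(\varepsilon^4)\big).$$

Since $\xi(z_k)\in[-\varepsilon,1]$, formula (20) gives $\xi(x_k)=O(\varepsilon^4)$ on this range. We sum the identities

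$$\xi(x_k)-\xi(x_{k-1})=\tau_k\big(\xi(z_{k-1})-\xi(x_{k-1})\big)+\xi(x_k-y_k)$$

and use (19) to obtain

$$S\,\xi(x_k)=\sum_{k_3<i\le k}(s_i-s_{i-1})\big(\xi(z_{i-1})+O(\varepsilon^4)\big)+o(1).$$

We have $\lambda_{3,k}\le s_k+o(1)$. By (25), $z_k=b$ as long as $s_k\le s_*:=(1-2\varepsilon)\lambda$. Afterwards $\xi(z_k)\ge-\varepsilon$. Hence

$$S\,\xi(x_k)\ge\min\{s_k,\ s_*-\varepsilon s_k\}-O(\varepsilon^4)\,s_k-o(1).\tag{29}$$

Take $\omega\le\varepsilon\gamma/(10(t_*+1))$, so that $2\omega S\le\varepsilon\gamma/5$. At the first index with $s_k\ge s_*$, relations (16), (17) and (29) give

$$W_k\chi(x_k)\ge\big(1-O(\varepsilon^4)\big)\big(S\xi(x_k)-2\omega S\big)\ge\lambda-O(\varepsilon).$$

By (23), this proves (c).

For $\varepsilon\lambda\le s_k\le(1-3\varepsilon)\lambda/\varepsilon$, the minimum in (29) is at least $\varepsilon\lambda$, and the error term is $O(\varepsilon^3)\lambda+o(1)$. Thus

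$$S\xi(x_k)\ge\varepsilon\lambda/2\ge\varepsilon\gamma/4 .$$

By (16) and (19), $\ell_3(y_k)\ge2\omega$, so the third wall is saturated on this whole range. Consequently, for all later $k$,

$$\lambda_{3,k}\ge\frac{(1-4\varepsilon)\lambda}\varepsilon\ge\lambda.\tag{30}$$

*Step 7. Return to rest.* By (25) and (30), $z_k=a^+$ for all large $k$. Then $y_k\to a^+$ by (20) and (14). Each $\ell_i$ is nonpositive on $[0,a^+]$, so $g+\chi$ vanishes on a neighborhood of this segment. Hence $u_k$ is eventually equal to a vector $u^+$.

The segment $[0,a^+]$ is an edge of $\Delta$, and therefore a face of $P^+$. The strict inequalities in (R2) follow from Step 2 for the old vertices, from (24) for $0$ and $a$, and from (25) for $b$. So the new pair is resting.

Finally, (21), (30) and (23) give

$$\begin{aligned}E^+&=\langle u',a^+\rangle-\tfrac12\|a^+\|^2+\varepsilon\lim_{k\to\infty}\lambda_{3,k}\\&\ge E-\delta\Gamma-\tfrac12\delta^2\|a\|^2+(1-4\varepsilon)\lambda-o_\varepsilon(1)\ \ge\ E-\tfrac12\delta^2\|a\|^2-\eta .\end{aligned}$$

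This proves (b). □

*Proof of Theorem 3.* Fix an integer $I\ge6/\eta_*$. Define

$$\rho_j=1-\frac jI\quad(0\le j<I),\qquad \rho_{j+1}=\frac{\rho_j}{j+2}\quad(j\ge I-1),\qquad \delta_j=1-\frac{\rho_{j+1}}{\rho_j}.$$

Then $\rho_j\to0$ and $\delta_j\to1$. The differences $\rho_j-\rho_{j+1}$ are at most $1/I$, and their sum is $1$.

Start from the initial pair $(P_0,g_0)$. Apply Lemma 3 successively with $\delta=\delta_j$ and $\eta=\eta_j$, to obtain resting pairs $(P_{j+1},g_{j+1})$ with $g_{j+1}=g_j+\chi_j$. Let $n_j$ be the index supplied by (c). We choose the numbers $\eta_j$ inductively, so small that the following conditions hold.

1. $\sum_j\eta_j\le1/I$.
2. $\|a_j\|<2\rho_j$ for all $j$. This is possible by (b).
3. All later modifications together change the iterate $x_{n_j}$ so little that $W_{n_j}g_{j+1}(x_{n_j})$ changes by at most $1/(j+1)$.

The last condition can be met because finitely many iterates depend continuously on the data. Each stage imposes an upper bound on the sum of the later $\eta_i$.

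Let $Q$ be the closure of $\bigcup_jP_j$, and let $f=\sum_j\chi_j$. By (a), $Q$ is compact and convex, and the series converges in $C^2$ on bounded sets. Thus $(Q,f)$ is admissible. By (b),

$$E_j\ge\frac12-2\sum_i(\rho_i-\rho_{i+1})^2-\sum_i\eta_i\ge\frac12-\frac3I\ge\frac{1-\eta_*}2 .$$

We have $\Gamma_j=E_j-\frac12\|a_j\|^2$, $f\ge g_{j+1}$ and $n_j\to\infty$. Therefore the run of $(Q,f)$ satisfies

$$\liminf_{j\to\infty}W_{n_j}f(x_{n_j})\ge\liminf_{j\to\infty}\delta_j\Gamma_j\ge(1-\eta_*)h(0).$$

This proves (i).

For (ii), put $R_k=\sum_{i\le k}\alpha_i\|\nabla f(y_i)\|$. The proposed functions $\Psi_k$ vanish on $Q$, so they are lower support functions to $\iota_Q$ at $z_k$, and they leave Step 2 of Algorithm 1 unchanged. They give

$$G_k=\tfrac12\|\cdot-u_k\|^2+R_k\operatorname{dist}(\cdot,Q)+\text{const}.$$

The vector $u_k-z_k$ is normal to $Q$ at $z_k$, and $\|u_k-z_k\|\le\|u_k-y_0\|\le R_k$. Hence $z_k$ minimizes $G_k$, as Step 3 of Algorithm 1 requires.

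Each function $\langle\nabla\chi_j(x),x\rangle-\chi_j(x)$ is nonnegative. So the last inequality in (13) allows us to apply (d) to every $\chi_j$ along $\{y_i\}$. We conclude that

$$m_k\le R_k\le\sum_j\eta_jM_k\le M_k .$$

The proof is complete. □

*Remark 2.*

(i) The failure does not require $\Phi$ to take infinite values. In the example, $\|\nabla f\|\le1$ and $R_k\le A_k$. Hence the same iterates and values arise with the 1-Lipschitz function $\Phi=\operatorname{dist}(\cdot,Q)$ and $\Psi_k=\Phi$.

(ii) If (4) holds, then $\sum k\theta_k<\infty$ by (8). So for each $c>0$, the indices with $k^2\theta_k\ge c$ have a finite sum of reciprocals. Theorem 3 is therefore consistent with the best-iterate result of [7]. By Theorem 1, replacing the gradient step by averaging restores the rate $o(1/k^2)$ on the same problem.

(iii) The set $Q$ and the function $f$ depend on the weights, and $f$ is only asserted to be of class $C^2$. We do not decide whether such examples exist in dimension at most three, or with $f\in C^\infty$.

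## References

1. Anagnostides I., Panageas I., Patris N., Sandholm T., Follow the regularized leader does not converge in constrained optimization, *Preprint, arXiv:2610.35004*, (2026).
2. Attouch H., Peypouquet J., The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.*, **26**(3), 1824-1834, (2016).
3. Auslender A., Teboulle M., Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.*, **16**(3), 697-725, (2006).
4. Beck A., Teboulle M., A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2**(1), 183-202, (2009).
5. Bolte J., Pauwels E., Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195**, 553-603, (2022).
6. Chambolle A., Dossal C., On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.*, **166**, 968-982, (2015).
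7. Huynh V. N., Ta A. S., Generalized Nesterov's accelerated proximal gradient algorithms with convergence rate of order $o(1/k^2)$, *Comput. Optim. Appl.*, **83**, (2022). Statement numbers refer to the preprint version.
8. Krichene W., Bayen A., Bartlett P. L., Accelerated mirror descent in continuous and discrete time, *Advances in Neural Information Processing Systems*, **28**, (2015).
9. May R., Asymptotic for a second-order evolution equation with convex potential and vanishing damping term, *Turkish J. Math.*, **41**, 681-685, (2017).
10. Nesterov Y., A method for solving the convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, **27**, 372-376, (1983).
11. Nesterov Y., Smooth minimization of non-smooth functions, *Math. Program.*, **103**, 127-152, (2005).
12. Nesterov Y., Gradient methods for minimizing composite functions, *Math. Program.*, **140**, 125-161, (2013).
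13. Pauwels E., On the nature of Bregman functions, *Preprint, arXiv:2302.02689*, (2023).
14. Ryu E. K., Nesterov flow may travel infinitely long to converge to a minimizer, *Preprint, arXiv:2604.06651*, (2026).
15. Siegel J. W., Wojtowytsch S., A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, *Preprint, arXiv:2310.17610*, (2023).
16. Tseng P., On accelerated proximal gradient methods for convex-concave optimization, *Manuscript*, (2008).
17. Wibisono A., Wilson A. C., Jordan M. I., A variational perspective on accelerated methods in optimization, *Proc. Natl. Acad. Sci. USA*, **113**(47), E7351-E7358, (2016).
18. Yang Y., Dai X., Deng W., Shi Y., Xu F., Wu T., No universal remainder rate for Chambolle-Dossal acceleration, *Preprint, arXiv:2609.31557*, (2026).
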